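\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zmin}{z_{\min}}
\newcommand{\feq}{\phi_{eq}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{How Much Can Lightning Pay the Miners?\\
Revenue Ceilings for Symmetric Transaction Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lightning channels take payments off the blockchain, but they also make new payments worthwhile. Br\^anzei, Segal-Halevi and Zohar computed the net effect on the miners' revenue for particular distributions of transfer sizes, and turned to simulations when each transfer has its own random size.

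We study their market with symmetric traffic, utility proportional to size, and equally active users who minimize their joint cost. When users trade in pairs and may split transfers, we prove that, for \emph{every} size distribution, lightning never gives the miners more than they could earn without it at the best block size. This ceiling is tight. In the same setting we find the equilibrium fee for the original power law in closed form, in the limit of frequent transfers.

For arbitrary networks of two-party channels, with or without splitting, the ceiling holds up to a factor of $7$. Under the power law, the quadratic fee growth seen in the simulations lasts only up to an explicit population size, and then becomes linear. With one-way traffic the ceiling fails by an unbounded factor.
\end{abstract}

\section{Introduction}
The lightning network \cite{PD16} lets many payments share one blockchain record. As the block reward shrinks, Bitcoin's security will have to be financed by selling such records, so it matters what lightning does to their price. Fewer payments need a record, which pushes the price down. But a record that refills a channel supports a long run of payments, including some too small to bear a fee of their own, which pushes it up.

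Br\^anzei, Segal-Halevi and Zohar \cite{BSZ} built a market model in which these forces can be compared. They solved it when each pair of users always transfers the same amount, drawn from a power law, and found that lightning lowers the fee. When the amount is drawn afresh for each transfer, their simulations suggested a fee of order $n^2$ for $n$ users, against order $n$ without lightning. If that trend continued, lightning would eventually multiply the miners' revenue by any desired factor. The authors stress that their conclusions depend on the distribution and cover only simple topologies. We ask how favorable to the miners \emph{any} distribution or topology can be.

\medskip
\noindent\textbf{Summary of our findings.}
Our benchmark is the revenue that miners obtain without lightning when the block size is chosen to maximize it. Users are equally active, share a size distribution, value a transfer in proportion to its size, and minimize their joint cost. Traffic is symmetric except in the last item. \emph{Splitting} means that a transfer may be delivered in part, and may be settled partly on the blockchain and partly off it.

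\begin{enumerate}
\item For pairs with splitting, the revenue with lightning never exceeds the benchmark, whatever the size distribution, interest rate, block size and number of users (Theorem~\ref{thm:ceiling}).

\item For pairs with splitting and the power law of \cite{BSZ}, as transfers become frequent,
\[
\frac{\text{fee with lightning}}{\text{fee without lightning}}
\longrightarrow \frac{\psi}{\cos\psi+\psi\sin\psi},
\qquad\text{where}\quad \frac{\psi}{\cos\psi}=\frac{\pi r n}{2\beta\tau}
\]
and $0<\psi<\pi/2$ (Theorem~\ref{thm:exact}). Here $r$ is the interest rate, $\beta$ the utility per coin and $\tau$ the supply of records. The limit increases from $0$ to $1$ with $n$, so the first result is tight.

\item For arbitrary topologies, with or without splitting, the revenue is at most $7$ times the benchmark. For $n\le 2\beta\tau/r$ we also determine the fee for every size distribution, up to absolute constant factors in the fee and in $n$ (Theorem~\ref{thm:general}). For the power law with frequent enough transfers, the fee is $\Theta(n^2)$ up to this threshold and $\Theta(n)$ beyond it (Corollary~\ref{cor:power}).

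\item With one-way traffic, pairs with splitting can pay the miners an arbitrarily large multiple of the benchmark (Theorem~\ref{thm:oneway}).
\end{enumerate}

\subsection{An overview of our approach}
The fee is a derivative of the users' optimal cost, so an approximately optimal channel policy does not reveal it exactly. To obtain a tight ceiling we work with the exact optimum, although for a general distribution we have no formula for it.

\medskip
\noindent\textbf{The value of a reset.}
The main step shows that, with splitting, moving a channel of capacity $w$ from an endpoint to its best state is worth at most $\beta w/4$, for every size distribution. This follows from a positivity property of symmetric random walks killed outside an interval. We then show that the lifetime gained by a reset is always long enough to spread this value thinly over time.

\medskip
\noindent\textbf{The power law and general networks.}
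Under the power law the balance approaches a Cauchy process, and the optimality equation becomes a Hilbert transform identity with an explicit solution. For general networks we compare a lower bound on all policies with two simple policies on a star.

\subsection{Related Work}
The closest work is \cite{BSZ}, from which we take the market and the reset-radius policies. Guasoni, Huberman and Shikhelman \cite{GHS24} derive the cost of an optimally managed channel and the resulting relief of congestion. Sali and Zohar \cite{SZ20} and Guasoni et al.\ \cite{GHS25} compare the costs of topologies at a given fee. Charging each channel to its two endpoints, as we do in Lemma~\ref{lem:lower}, is the idea behind the hub approximation in \cite{SZ20}. Pickhardt \cite{P26} relates throughput to the rate of infeasible payments. Sun et al.\ \cite{S26} treat a channel with random sizes as an inventory, and bound the revenue of a routing node rather than that of the miners.

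The dependence of mining revenue on block capacity, without channels, is studied in \cite{HLM21,LSZ19}. Our benchmark is the analogue of the monopolistic revenue in \cite{LSZ19}. Harvey, Saleh and Sverchkov \cite{HSS25} show, in an investment model, that a second layer can erode the value of the first. We know of no earlier comparison of mining revenue with and without channels that covers all size distributions, and of no earlier solution of the market simulated in \cite{BSZ}.

Several of our tools are classical. These are cash management with fixed costs \cite{MO66}, time reversal and splitting a walk at an extremum \cite[Ch.~XII]{F71}, the finite Hilbert transform \cite{T57}, and Pruitt's truncated second moment \cite{P81}. The uniform stationary law under symmetric traffic appears for credit networks in \cite{DGGP11}. Long-run control of L\'evy processes by reflection is treated in \cite{MO24}.

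\section{Model}
The blockchain supplies $\tau$ records per day, at a fee $\phi$ [bitcoins-per-record]. There are $n$ users, and possibly other nodes (banks) that only route. The parameters are as follows.
\begin{itemize}
\item Transfers from $i$ to $j$ form independent Poisson processes with rates $\lambda_{i,j}=\lambda_{j,i}$. Every user takes part in $\ell=2\sum_j\lambda_{i,j}$ transfers per day. In the \emph{pairs} model each user has a single partner.
\item Transfer sizes are independent copies of a random variable $Z>0$. A transfer of size $z$ has utility $\beta z$. We write $\xi=\pm Z$, with an independent fair sign.
\item A channel joins two nodes, and its capacity bears interest $r>0$ per day. Interest is linear, as in the first-order approximation of \cite{BSZ}.
\item A blockchain transaction involves two nodes. A direct payment takes one record. Opening, closing or resetting a channel takes $a\in[1,2]$ records.
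\end{itemize}

A \emph{policy} chooses the initial channels and balances, handles each transfer on arrival, and may rebalance or change channels at any time. It may be randomized but does not know the future. Fees and interest aside, a node's wealth changes only through delivered transfers. We consider two sets of rules.
\begin{description}
\item[\emph{Without splitting}:] a transfer is made in full on lightning, made in full on the blockchain, or dropped. These are the rules of \cite{BSZ}.
\item[\emph{With splitting}:] any amount $y\in[0,z]$ may be delivered, for utility $\beta y$. It may be settled by any combination of channel and blockchain payments with that net effect. In particular, Alice may overpay Bob on the blockchain and take the change through their channel.
\end{description}

The \emph{loss} is the sum of interest, fees and undelivered utility. The loss rate of a policy is the $\liminf$, as $T\to\infty$, of its expected loss in $T$ days divided by $Tn/2$ [bitcoins-per-day-per-pair]. Let $L(\phi)$ be the infimum of this rate over the allowed policies. It is concave and nondecreasing, and its slope is the demand for records per pair. Put
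\[
t=\frac{n}{2\tau}\qquad\text{[days]},
\]
so that the supply per pair is one record every $t$ days.

\begin{definition}[Equilibrium fee]
An equilibrium fee $\feq$ is a maximizer of $L(\phi)-\phi/t$ over $\phi\ge0$. That is,
\begin{equation}\label{eq:equil}
L(\phi)\le L(\feq)+(\phi-\feq)/t\qquad\text{for all }\phi\ge0.
\end{equation}
\end{definition}
Any fee at which an optimal policy uses exactly the supply satisfies \eqref{eq:equil}. The definition also covers jumps in demand and excess supply at fee zero. Our results hold for every equilibrium fee.

The miners' daily revenue per pair is $\feq/t$. Without lightning, the demand per pair at fee $\phi$ is $\ell\Pr(\beta Z\ge\phi)$. The supremum of the revenue per pair over all block sizes is then
\[
R^*=\beta\ell\kappa,\qquad\text{where}\quad \kappa=\sup_{z>0} z\Pr(Z\ge z).
\]
This is our benchmark. Bounds involving $R^*$ are vacuous if $\kappa=\infty$, so in proving them we take $\kappa$ to be finite.

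\section{Analysis of a Single Channel}
In this section splitting is allowed and $\phi>0$ is fixed. If the channels of a user have total capacity $2b$, her \emph{position} is her total balance minus $b$, a number $x\in[-b,b]$. For a bounded function $h$ write
\[
\A h(x)=\ell\,\E[h(x+\xi)-h(x)].
\]

\subsection{Optimal Channel Operation}
The first lemma looks at one user at a time, so it applies to every rate matrix and topology.

\begin{lemma}[Lower bound on the loss]\label{lem:lower}
Let $(h_b)_{b\ge0}$ be a measurable family of $\beta$-Lipschitz functions $\mathbb{R}\to[0,\phi]$. If $2rb+\A h_b(x)\ge\gamma$ whenever $|x|\le b$, then every policy has loss rate at least $\gamma$.
\end{lemma}
\begin{proof}
Charge each user for the interest on her channels, the blockchain transactions involving her, and the undelivered utility of her incoming and outgoing transfers. The charges add up to at most twice the loss.

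Fix a user and let $H=h_b(x)$ for her current $b$ and $x$. When one of her transfers arrives, with signed size $\xi$, her charge plus the new value of $H$ is at least $h_b(x+\xi)$. Indeed, if a blockchain transaction involves her, the charge alone is at least $\phi$. Otherwise $b$ is unchanged and her new position differs from $x+\xi$ by the undelivered amount, so the Lipschitz bound applies.

At all other times, $H$ changes only through a blockchain transaction involving her, whose charge covers any decrease. Hence her expected charge in $T$ days is at least $\gamma T-\phi$. Now sum over the users.
\end{proof}

\begin{definition}[Threshold policy]
A \emph{potential} for $b\ge 0$ is an even $\beta$-Lipschitz function $h:\mathbb{R}\to[0,\phi]$ that vanishes at some $x^*\in[-b,b]$ and satisfies
\begin{equation}\label{eq:extend}
h(y)=\min\{h(b)+\beta(|y|-b),\ \phi\}\qquad\text{for }|y|\ge b.
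\end{equation}
Let $B=b+(\phi-h(b))/\beta$. In the \emph{threshold policy} of $h$, Alice and Bob share a channel of capacity $2b$. A transfer that would take Alice's position to $y$ is handled as follows.
\begin{itemize}
\item If $|y|\le b$, it is made on the channel.
\item If $b<|y|\le B$, the channel carries what it can and the excess $|y|-b$ is dropped.
\item If $|y|>B$, it is made in full, using one blockchain payment whose amount leaves Alice at position $x^*$.
\end{itemize}
\end{definition}
In each case the immediate loss plus the potential of the new position equals $h(y)$. So the loss rate is at most $2rb+\max_{|x|\le b}\A h(x)$.

\begin{lemma}[Threshold policies suffice]\label{lem:bellman}
For each $b\ge0$ there is a potential $h_b$ such that $\A h_b$ equals a constant $g_b$ on $[-b,b]$. In the pairs model with splitting, $L(\phi)=\inf_b\,(2rb+g_b)$.
\end{lemma}
\begin{proof}
The even $\beta$-Lipschitz functions $[-b,b]\to[0,\phi]$ form a compact convex set in the uniform norm. Extend such a function $h$ by \eqref{eq:extend} and map it to
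\[
x\mapsto \E h(x+\xi)-\min_{|x'|\le b}\E h(x'+\xi).
\]
This maps the set continuously into itself. Schauder's theorem gives a fixed point, which is the required $h_b$. Its threshold policy has loss rate $2rb+g_b$. For the lower bound, apply Lemma~\ref{lem:lower} to the family $h_{\varepsilon\lceil b/\varepsilon\rceil}$ with $\gamma=\inf_b(2rb+g_b)-2r\varepsilon$, and let $\varepsilon\to0$.
\end{proof}

\subsection{The Value of a Reset}
Let $b>0$ and $I=[-b,b]$. For bounded measurable $f$ on $I$ define
\[
Kf(x)=\E[f(x+\xi);\ x+\xi\in I],\qquad G=\sum_{k\ge0}K^k.
\]
The series converges geometrically, since for some $k$ the walk leaves $I$ within $k$ steps with probability bounded away from zero. The operator $K$ can turn an odd increasing function into one that is negative at positive points, because a large transfer can carry the position from one end of $I$ to the other. Still, the following holds for $G$.

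\begin{lemma}[Positivity]\label{lem:positive}
If $f_1,f_2$ are odd and nondecreasing on $I$, then $\int_I f_1\,Gf_2\,dx\ge0$.
\end{lemma}
\begin{proof}
Let $S_0=0,S_1,\dots$ be the random walk with steps distributed as $\xi$. Then
\[
\int_I f_1\,Gf_2\,dx=\sum_{k\ge0}\int_I
\E\bigl[f_1(x)f_2(x+S_k);\ |x+S_i|\le b\text{ for all }i\le k\bigr]\,dx,
\]
and the sum converges absolutely. Split the path at the first index $j$ at which $|x+S_j|$ is largest, and change variables to $m=x+S_j$. By symmetry, the part after $j$ and the reversed part before $j$ are independent walks started at $m$. Hence
\begin{equation}\label{eq:factor}
\int_I f_1\,Gf_2\,dx=\int_I U_{f_1}(m)\,V_{f_2}(m)\,dm,
\end{equation}
where
\[
V_f(m)=\sum_{k\ge0}\E\bigl[f(m+S_k);\ |m+S_i|\le|m|\text{ for }1\le i\le k\bigr]
\]
and $U_f$ is defined with $|m+S_i|<|m|$ instead. Both are odd in $m$.

For all but countably many $m>0$, the walk from $m$ almost surely avoids $-m$. Splitting at its last visit to $m$ then gives $V_f(m)=N(m)U_f(m)$, where $N(m)\in[1,\infty)$ is the expected number of visits to $m$ before leaving $[-m,m]$. So it suffices to show $V_f(m)\ge0$ for $m>0$ and $f$ odd and nondecreasing.

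On $[-m,m]$, such an $f$ is a nonnegative mixture of functions $\one_J-\one_{-J}$, where $J\subseteq(0,m]$ is an interval containing $m$. Let $C=m-J$, an interval whose least point is $0$. By symmetry of the walk, we must show $\mu(2m-C)\le\mu(C)$, where
\[
\mu(E)=\sum_{k\ge0}\Pr\bigl(S_k\in E,\ 0\le S_i\le2m\text{ for all }i\le k\bigr).
\]
Call a time $k$ \emph{good} if $0\le S_k-S_i\le 2m$ for all $i\le k$. Reversing the order of the first $k$ steps shows that $\mu(E)$ is the expected number of good times with $S_k\in E$.

Let $\sigma$ be the first good time with $S_\sigma\in 2m-C$; it is a stopping time. If $k\ge\sigma$ is good and $S_k\in2m-C$, then $k-\sigma$ is good for the walk restarted at $\sigma$. Moreover $0\le S_k-S_\sigma\le 2m-S_\sigma$ and $2m-S_\sigma\in C$, so $S_k-S_\sigma\in C$. The strong Markov property gives $\mu(2m-C)\le\Pr(\sigma<\infty)\,\mu(C)$.
\end{proof}

\begin{theorem}[Value of a reset]\label{thm:reset}
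For every size distribution and every $b>0$, the potential $h=h_b$ of Lemma~\ref{lem:bellman} satisfies
\[
h(b)-h(x)\le\beta\,\frac{b^2-x^2}{2b}\qquad\text{for }|x|\le b.
\]
\end{theorem}
\begin{proof}
Let $\eta$ be a bounded version of $h'/\beta$ with $\eta(y)=\sgn(y)\one_{|y|\le B}$ outside $I$. Since $\A h$ is constant on $I$, Fubini's theorem gives $\eta(x)=\E\eta(x+\xi)$ for almost every $x\in I$. Put
\[
p_s(x)=\Pr(x+\xi>s)-\Pr(x+\xi<-s),
\]
which is odd and nondecreasing in $x$. Then $(1-K)\eta=p_b-p_B$ almost everywhere on $I$.

Let $\iota(x)=x/b$, and let $\clip(y)$ be the point of $I$ nearest to $y$. Since $\E\clip(x+\xi)=b\,K\iota(x)+b\,p_b(x)$, we get
\[
(1-K)(\iota-\eta)=f,\qquad f(x)=p_B(x)+\frac{x-\E\clip(x+\xi)}{b},
\]
almost everywhere. The function $f$ is odd, and it is nondecreasing because $\clip$ is $1$-Lipschitz. As $K$ preserves equality almost everywhere, $\iota-\eta=Gf$ almost everywhere. Apply Lemma~\ref{lem:positive} with $f_1(y)=\sgn(y)\one_{|y|>|x|}$ and $f_2=f$. It gives $\int_{|x|}^b\eta(y)\,dy\le\int_{|x|}^b(y/b)\,dy$, which is the claim.
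\end{proof}

\subsection{Channel Lifetime}
Next we show that a threshold policy handles, on average, at least $F(x^*)/\kappa$ transfers per record, where
\[
F(y)=\frac{B^2-b^2}{B}\,\one_{|y|\le B}+\frac{b}{2B^2}\,(b^2-y^2)^+ .
\]

\begin{lemma}[Lifetime under a tail bound]\label{lem:life}
Let $N_T$ be the number of records used in $T$ days by a threshold policy with $b>0$. Then $F(x^*)\,\E N_T\le\kappa\ell T+F(0)$.
\end{lemma}
\begin{proof}
Dropping an excess does not change $F$, while a record raises $F$ from $0$ to $F(x^*)$. Since $0\le F\le F(0)$, it suffices by telescoping to prove
\begin{equation}\label{eq:drift}
\E[F(x)-F(x+\xi)]\le\kappa\qquad\text{for }0\le x\le b.
\end{equation}
If $B>b$, then
\[
\Pr(|x+\xi|>B)\le\frac\kappa2\Bigl(\frac1{B-x}+\frac1{B+x}\Bigr)=\frac{\kappa B}{B^2-x^2}.
\]
So the first term of $F$ contributes to \eqref{eq:drift} at most
\begin{equation}\label{eq:first}
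\kappa\,\frac{B^2-b^2}{B^2-x^2}\le\kappa\Bigl(1-\frac{b^2-x^2}{B^2}\Bigr).
\end{equation}
If $B=b$ that term vanishes, and the right side is still a valid bound.

For the second term let $f(y)=(b^2-y^2)^+$ and $\Delta(z)=f(x)-\frac12\bigl(f(x+z)+f(x-z)\bigr)$. Then $\Delta(0)=0$, and $\Delta'(z)$ equals $2z$ on $(0,b-x)$, equals $z-x$ on $(b-x,b+x)$, and vanishes afterwards. Let $z_0=\max\{b-x,\,3x-b\}$. On $[b-x,z_0]$ we have $\Delta\le\Delta(b-x)=\Delta(z_0)$. Replacing $\Delta$ there by this constant gives a nondecreasing majorant. Integrating its derivative against $\Pr(Z\ge z)\le\kappa/z$ yields
\[
\E\Delta(Z)\le\kappa\Bigl(2(b-x)+\int_{z_0}^{b+x}\Bigl(1-\frac xz\Bigr)dz\Bigr).
\]
The integrand is concave, so the integral is at most the length of the interval times the value at its midpoint. This product is $2x(b-x)/b$ if $x\le b/2$, and $b-x\le 2x(b-x)/b$ otherwise. Thus $\E\Delta(Z)\le2\kappa(b^2-x^2)/b$, and the second term of $F$ contributes at most $\kappa(b^2-x^2)/B^2$. Adding \eqref{eq:first} proves \eqref{eq:drift}.
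\end{proof}

\section{Pairs Topology}
\subsection{Arbitrary distributions}

\begin{theorem}[Revenue ceiling]\label{thm:ceiling}
In the pairs model with symmetric rates and splitting, for every size distribution and all $\ell,\beta,r,t>0$,
\[
\feq/t\le R^*\qquad\text{\emph{[bitcoins-per-day-per-pair]}}.
\]
\end{theorem}
\begin{proof}
Fix $\phi>0$. We claim that for every $b$, the threshold policy of $h_b$ uses at most $R^*/\phi$ records per day in the long run. If $b=0$, its rate is $\ell\Pr(Z>\phi/\beta)\le R^*/\phi$. If $b>0$, then $h_b(x^*)=0$ and Theorem~\ref{thm:reset} give
\[
\frac\phi\beta=B-b+\frac{h_b(b)}\beta\le B-b+\frac{b^2-(x^*)^2}{2b}.
\]
Therefore
\begin{align*}
F(x^*)-\frac\phi\beta
&\ge\frac{b(B-b)}{B}-\frac{\bigl(b^2-(x^*)^2\bigr)(B^2-b^2)}{2bB^2}\\
&\ge\frac{b(B-b)}{B}-\frac{b(B^2-b^2)}{2B^2}
=\frac{b(B-b)^2}{2B^2}\ge0 .
\end{align*}
By Lemma~\ref{lem:life}, the rate is at most $\kappa\ell\beta/\phi=R^*/\phi$, as claimed.

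Now let $0<\phi<\feq$. Running these same policies at the fee $\feq$ and using Lemma~\ref{lem:bellman}, we get $L(\feq)\le L(\phi)+(\feq-\phi)R^*/\phi$. Together with \eqref{eq:equil} this gives $\phi/t\le R^*$. Let $\phi\uparrow\feq$.
\end{proof}

The symbolic analysis in \cite{BSZ} draws the size once per pair instead of once per transfer. That variant has a lower ceiling, with a shorter proof that does not need splitting.

\begin{theorem}[One size per pair]\label{thm:fixed}
Suppose each symmetric pair draws a single size from the law of $Z$ and optimally operates its own channel, with or without splitting. Then the equilibrium fee for the expected loss satisfies
\[
\feq/t\le\min\bigl\{1,\ 2\sqrt{r/(\beta\ell)}\bigr\}\,R^* .
\]
\end{theorem}
\begin{proof}
Let $L_1$ be the optimal loss rate for size $1$, and $D$ its right derivative. By scaling, $L(\phi)=\E[Z L_1(\phi/Z)]$. For $0<\phi<\feq$, concavity and \eqref{eq:equil} give $1/t\le\E D(\phi/Z)$. The function $z\mapsto D(\phi/z)$ is nonnegative and nondecreasing, and $\Pr(Z\ge u)\le\kappa\int_u^\infty z^{-2}dz$. Hence
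\[
\frac1t\le\kappa\int_0^\infty D(\phi/z)\,\frac{dz}{z^2}
=\frac\kappa\phi\int_0^\infty D(p)\,dp\le\frac\kappa\phi\,\sup L_1 .
\]
Consider a channel of integer capacity $m$ that is never reset and drops the transfers that do not fit. Its stationary balance is uniform on $\{0,\dots,m\}$, so $\sup L_1\le rm+\beta\ell/(m+1)$. Take $m=0$ or $m=\lfloor\sqrt{\beta\ell/r}\rfloor$, and let $\phi\uparrow\feq$.
\end{proof}

\subsection{Power-law distribution}
We return to one size per transfer, and take the power law $\Pr(Z\ge z)=\min\{1,\zmin/z\}$ of \cite{BSZ}. Put $c=\ell\zmin$, so that $R^*=\beta c$. When $\ell t>1$, the fee without lightning is $\phi^0=\beta ct$. Theorem~\ref{thm:ceiling} thus gives $\feq\le\phi^0$ at every such block size.

We now compute $\feq/\phi^0$ as $\ell\to\infty$. The ratio does not depend on the unit of money, so we may hold $c$ fixed and let $\zmin=c/\ell\to0$.

\begin{lemma}[Explicit potential]\label{lem:cauchy}
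Let $b,\phi>0$, and let $\psi\in(0,\pi/2)$ solve $\psi/\cos\psi=\pi\phi/(2\beta b)$. There is a potential $h$ for $b$ such that, as $\ell\to\infty$ with $c$ fixed,
\[
\A h\longrightarrow\beta c\,\artanh(\sin\psi)\qquad\text{uniformly on }[-b,b].
\]
\end{lemma}
\begin{proof}
Let $k=\sin\psi$ and $B=b/\cos\psi$. Define $h(x)=\beta\int_0^x\eta$, where
\[
\eta(x)=\begin{cases}
\dfrac2\pi\arctan\dfrac{kx}{\sqrt{b^2-x^2}} & \text{if }|x|<b,\\[2mm]
\sgn(x)\,\one_{|x|\le B} & \text{if }|x|\ge b.
\end{cases}
\]
Integrating by parts and substituting $v=\sqrt{b^2-x^2}$ gives
\[
\frac{h(B)}\beta
=B-\frac2\pi\int_0^b\frac{kB^2\,x\,dx}{(B^2-x^2)\sqrt{b^2-x^2}}
=B-\frac2\pi\int_0^b\frac{kB^2\,dv}{k^2B^2+v^2}
=\frac{2B\psi}\pi=\frac\phi\beta .
\]
So $h$ is a potential with $x^*=0$. We have
\[
\A h(x)=\frac c2\int_{\zmin}^\infty\frac{h(x+z)+h(x-z)-2h(x)}{z^2}\,dz .
\]
Since $\eta$ is $\frac12$-H\"older on $(-B,B)$, the numerator is $O(z^{3/2})$ uniformly in $|x|\le b$. Hence $\A h$ converges uniformly on $[-b,b]$ to a continuous function. By parts, this limit is
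\begin{equation}\label{eq:hilbert}
\frac{\beta c}2\ \mathrm{p.v.}\!\int_{-B}^B\frac{\eta(y)}{y-x}\,dy .
\end{equation}

To evaluate it, let $\omega(\zeta)=k\zeta/\sqrt{\zeta^2-b^2}$, where the root is cut along $[-b,b]$ and is asymptotic to $\zeta$. If $\omega^2\in[1,\infty)$, then $\zeta^2=b^2\omega^2/(\omega^2-k^2)\in(b^2,B^2]$. So $\Psi=2\artanh\omega$, with the principal branch, is analytic off $[-B,B]$. It is bounded apart from logarithmic growth at $\pm B$, it satisfies $\Psi(\bar\zeta)=\overline{\Psi(\zeta)}$, and $\Psi(\infty)=2\artanh k$.

Consider its boundary values from above. For $|x|<b$ we have $\omega=-ikx/\sqrt{b^2-x^2}$, so $\Psi=-i\pi\eta(x)$. For $b<|x|<B$, the value $\omega(x)$ exceeds $1$ and decreases with $|x|$, so $\operatorname{Im}\Psi=-\pi\sgn(x)=-\pi\eta(x)$. Cauchy's formula around the cut now gives
\[
\Psi(\zeta)=2\artanh k-\int_{-B}^B\frac{\eta(y)}{y-\zeta}\,dy .
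\]
Taking real parts as $\zeta\to x\in(-b,b)$ shows that the principal value in \eqref{eq:hilbert} is $2\artanh k$. The endpoints follow by continuity.
\end{proof}

\begin{theorem}[Equilibrium fee in closed form]\label{thm:exact}
Consider the pairs model with symmetric rates, splitting and power-law sizes. Fix $\beta,r,t$, and let $\psi\in(0,\pi/2)$ solve $\psi/\cos\psi=\pi rt/\beta$. Then
\[
\lim_{\ell\to\infty}\frac{\feq}{\phi^0}=Q(\psi):=\frac{\psi}{\cos\psi+\psi\sin\psi}.
\]
The function $Q$ increases from $0$ to $1$. In particular, the constant $1$ in Theorem~\ref{thm:ceiling} cannot be lowered.
\end{theorem}
\begin{proof}
For $\phi>0$, parametrize $b=\pi\phi\cos\theta/(2\beta\theta)$ by $\theta\in(0,\pi/2)$, and let
\[
\Lambda(\phi)=\min_{\theta}\Bigl\{\frac{\pi r\phi}\beta\,\frac{\cos\theta}\theta+\beta c\,\artanh(\sin\theta)\Bigr\}.
\]
The first term is $2rb$, and the expression diverges at both ends of the range. The threshold policies of Lemma~\ref{lem:cauchy} give $\limsup_\ell L(\phi)\le\Lambda(\phi)$.

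Conversely, fix $\varepsilon>0$ and apply Lemma~\ref{lem:lower} to the following family. If $2rb\ge\Lambda(\phi)$, use the zero function. Otherwise use the explicit potential for the least positive multiple of $\varepsilon$ that is at least $b$. Only finitely many potentials occur, so $\liminf_\ell L(\phi)\ge\Lambda(\phi)-2r\varepsilon$. Thus $L\to\Lambda$ pointwise.

The first-order condition for $\theta$ reads
\begin{equation}\label{eq:foc}
\phi=\frac{\beta^2c}{\pi r}\cdot\frac\theta{\cos\theta}\cdot Q(\theta).
\end{equation}
We have $(1/Q)'=\cos\theta-\sin\theta/\theta-\cos\theta/\theta^2<0$, because $\tan\theta>\theta$. So $Q$ increases from $0$ to $1$, and \eqref{eq:foc} defines a continuous increasing bijection between $\theta\in(0,\pi/2)$ and $\phi\in(0,\infty)$. It follows that $\Lambda'(\phi)=\pi r\cos\theta/(\beta\theta)$, which is strictly decreasing and equals $1/t$ exactly when $\theta=\psi$.

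By \eqref{eq:foc}, the unique maximizer of $\Lambda(\phi)-\phi/t$ is therefore $\beta ct\,Q(\psi)$. When concave functions converge pointwise to a limit with a unique interior maximizer, their maximizers converge to it. This completes the proof.
\end{proof}

For small $rt/\beta$ the limiting fee is asymptotic to $\pi rct^2$. In that range the optimal capacity in the limit is asymptotic to $\sqrt{\pi c\phi/r}$, and the demand to $\sqrt{\pi cr/\phi}$. These are the three exponents that \cite{BSZ} estimated by regression.

\subsection{One-way traffic}
The ceiling depends on symmetry. A one-way channel works like a prepaid card, whose refills charge every coin at the same rate regardless of the size of the transfer that carried it.

\begin{theorem}[No ceiling without symmetry]\label{thm:oneway}
Suppose that in each pair all $\ell$ daily transfers go from Alice to Bob, and splitting is allowed. Let $Z=\min\{Z_0,H\}$, where $H\ge1$ and $Z_0$ has the power law with $\zmin=1$. If $t=\beta/(2r)$ and $r\to0$, then
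\[
\feq/t\longrightarrow\tfrac12(1+\ln H)\,R^*.
\]
\end{theorem}
\begin{proof}
Here $R^*=\beta\ell$, and the daily volume is $J=\ell(1+\ln H)$. Give Alice a balance $w$. When a transfer does not fit, use one record to make it and restore her balance. More than $w$ coins are transferred per record, so $L\le rw+\phi J/w$. Optimizing $w$, or dropping everything, gives $L(\phi)\le\min\{\beta J,2\sqrt{r\phi J}\}$.

The proof of Lemma~\ref{lem:lower} applies with $\xi=Z$ if we reverse the sign of Alice's position. Let $h_b$ vanish to the left of $-b$, have slope $\min\{\beta,\phi/(2b+H)\}$ on $[-b,b+H]$, and be constant afterwards. This gives $L(\phi)\ge\min\{\beta J,2\sqrt{r\phi J}-rH\}$.

In the variable $y=r\phi$, the concave function $L(\phi)-\phi/t$ thus converges to $\min\{\beta J,2\sqrt{yJ}\}-2y/\beta$. The limit has the unique maximizer $y=\beta^2J/4$. Hence $\feq/t=2r\feq/\beta\to\beta J/2$.
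\end{proof}

\section{Star and General Topologies}
We now take any symmetric rate matrix in which each user has total rate $\ell$. Our upper bounds on the loss use the \emph{reset-radius policies} of \cite{BSZ}, run on a star. Each user has one channel to a bank. A transfer is made on lightning whenever it fits. Otherwise it is made on the blockchain or dropped, at a loss of $\min\{\beta z,\phi\}$. A channel is reset to its midpoint when either of its balances falls below a fixed radius. The capacity, the radius and the distribution of the initial balances are parameters.

In this section $L$ is the infimum over \emph{any class of policies that contains the reset-radius policies}. The class may consist of these alone, or of all policies on all topologies, with or without splitting. In the pairs model, direct channels may replace the star, since the estimates below only improve. Define
\[
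q(u)=\E\min\{1,Z^2/u^2\},\qquad s(t)=\inf\{u>0:\ \ell t\,q(u)\le1\}.
\]
One can think of $s(t)$ as the typical change in a user's wealth over $t$ days \cite{P81}. The function $q$ is continuous and nonincreasing, and $q(u/m)\le m^2q(u)$ for $m\ge1$. If $s(t)>0$, then $\ell t\,q(s(t))=1$.

\begin{lemma}[Multiplicative estimate]\label{lem:mult}
For all $u>0$ and $\phi\ge0$,
\[
\min\Bigl\{2ru,\ \tfrac14\min\{\phi,\beta u\}\,\ell q(u)\Bigr\}
\le L(\phi)\le 8ru+5\phi\,\ell q(u).
\]
\end{lemma}
\begin{proof}
Let $f(y)=\min\{y^2,4u^2\}$ and $0\le x\le u$. The difference $f(x+z)+f(x-z)-2f(x)$ equals $2z^2$ if $x+z\le2u$, and is at least $2u^2$ otherwise. So $\A f\ge\ell u^2q(u)$ on $[-u,u]$. The lower bound is Lemma~\ref{lem:lower}, with $h_b=\min\{\phi,\beta u\}f/(4u^2)$ for $b\le u$ and $h_b=0$ for $b>u$.

For the upper bound, use capacity $4u$ and radius $u$, starting at the midpoints. Positions then lie in $[-u,u]$ between transfers, so every transfer of size at most $u$ fits. For a given user, a transfer of size $z$ raises $\min\{x^2,u^2\}$ by at most $\min\{z^2,u^2\}$ in expectation over its direction, and each reset lowers it by $u^2$. So she needs at most $\ell q(u)$ resets per day. At most $\ell\Pr(Z>u)\le\ell q(u)$ transfers per pair per day fail to fit. The loss rate is thus at most $8ru+(2a+1)\phi\ell q(u)$.
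\end{proof}

\begin{lemma}[Additive estimate]\label{lem:add}
Let $M(w,\phi)=rw+\beta\ell\int_w^{w+\phi/\beta}\Pr(Z>z)\,dz$. Then
\[
\inf_{w>0}M(w,\phi)\le L(\phi)\le\inf_{w>0}M(w,\phi)+(2+\ln4)R^*.
\]
\end{lemma}
\begin{proof}
Note that $M(w,\phi)=rw+\ell\,\E\min\{\beta(Z-w)^+,\phi\}$, which is continuous at $w=0$. Apply Lemma~\ref{lem:lower} with $h_b(y)=\min\{\beta(|y|-b)^+,\phi\}$. For $|x|\le b$ we have $h_b(x)=0$ and $|x+\xi|-b\ge Z-2b$. So $2rb+\A h_b(x)\ge M(2b,\phi)$, which gives the lower bound.

For the upper bound, use capacity $w/2$ and radius $0$, so that there are no resets. Start from independent uniform balances. This law is stationary: a transfer translates the vector of balances, and the reverse transfer undoes it and has the same rate. So a transfer of size $z$ fails to fit with probability at most $\min\{1,4z/w\}$, and its expected loss is at most
\[
\min\{\beta z,\phi\}\min\{1,4z/w\}\le\beta\min\{4z^2/w,\ z,\ w\}+\min\{\beta(z-w)^+,\phi\}.
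\]
The interest per pair is $rw$. Finally,
\[
\E\min\{4Z^2/w,\ Z,\ w\}\le\int_0^{w/4}\frac{8z}w\,\frac\kappa z\,dz+\int_{w/4}^w\frac\kappa z\,dz=(2+\ln4)\kappa .\qedhere
\]
\end{proof}

\begin{theorem}[Equilibrium fee in any topology]\label{thm:general}
Let the rates be symmetric with total rate $\ell$ per user, and let the allowed policies include the reset-radius policies. Put $t_1=\min\{t,\beta/r\}$. For every size distribution,
\[
2^{-15}\,r\,t_1\,s(t_1/8)\ \le\ \feq\ \le\ \min\bigl\{16\,r\,t\,s(10t),\ \ 7R^*t\bigr\}.
\]
\end{theorem}
\begin{proof}
Taking $\phi=0$ in \eqref{eq:equil} gives $\feq/t\le L(\feq)$. For $u>s(10t)$, Lemma~\ref{lem:mult} bounds this by $8ru+\feq/(2t)$. Hence $\feq\le16rt\,s(10t)$.

The tail bound gives $M(w,\phi)-M(w,\phi/6)\le R^*\ln6$ for every $w$. By \eqref{eq:equil} and Lemma~\ref{lem:add},
\[
\frac{5\feq}{6t}\le L(\feq)-L(\feq/6)\le(2+\ln24)R^*,
\]
and $\frac65(2+\ln24)<7$.

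For the lower bound, let $u=s(t_1/8)$. We may assume $u>0$, so that $\ell q(u)=8/t_1$. At the fee $\phi=rt_1u\le\beta u$, Lemma~\ref{lem:mult} gives $L(\phi)\ge2ru$. Then \eqref{eq:equil} gives $L(\feq)\ge2ru-\phi/t\ge ru$. On the other hand, Lemma~\ref{lem:mult} at $u/16$ gives $L(\feq)\le ru/2+5\cdot256\cdot8\,\feq/t_1$. So $\feq\ge rt_1u/20480$.
\end{proof}

For $t\le\beta/r$ the fee is therefore $rt\,s(t)$, up to absolute constant factors in its value and in $t$. If $\E Z^2<\infty$, then $s(t)\sim\sqrt{\ell t\,\E Z^2}$ as $\ell t\to\infty$, so in this range no topology changes the exponent $3/2$ of the fee. For the power law we can also treat $t>\beta/r$.

\begin{corollary}[Quadratic, then linear]\label{cor:power}
In the setting of Theorem~\ref{thm:general}, suppose the sizes have the power law and $\ell t_1>8$. Then, with absolute implied constants,
\[
\feq=\Theta\bigl(\ell\zmin\,t\,\min\{rt,\beta\}\bigr),\qquad t=\frac n{2\tau}.
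\]
\end{corollary}
\begin{proof}
For $u\ge\zmin$ we have $q(u)=2\zmin/u-\zmin^2/u^2$. So $ct'\le s(t')\le2ct'$ whenever $\ell t'>1$, where $c=\ell\zmin$. Theorem~\ref{thm:general} now gives everything except the lower bound for $t>\beta/r$.

In that case let $w_1=\beta c/r\ge\zmin$ and $\phi_1=\beta w_1$. The theorem gives $\feq\ge2^{-18}\phi_1$. Since $\Pr(Z>z)\ge\zmin/(z+w_1)$ and $R^*\ln(1+w/w_1)\le rw$, we have $M(w,\phi)\ge R^*\ln(1+\phi/\phi_1)$ for all $w$. Also $M(w_1,\phi)=R^*+R^*\ln(1+\phi/\phi_1)$. Using Lemma~\ref{lem:add} on both sides of \eqref{eq:equil}, with $\phi=R^*t$, we obtain
\[
\ln(1+R^*t/\phi_1)\le\ln(1+\feq/\phi_1)+4+\ln4 .
\]
Hence $R^*t\le4e^4(\phi_1+\feq)=O(\feq)$.
\end{proof}

The corollary applies in particular to the reset-radius policies simulated in \cite{BSZ}, when their parameters are optimized exactly.

\section{Discussion}
For symmetric pairs that can split transfers, lightning creates no fee revenue beyond what the choice of block size already offers. Without splitting, or with routing, we have proved this only up to a factor of $7$, and we do not know the best constant. For general distributions, the two bounds in Theorem~\ref{thm:general} also need not match once $t>\beta/r$.

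Theorem~\ref{thm:oneway} shows that net flows can give the miners much more. It would be interesting to determine how the ceiling grows with the fraction of traffic that is unbalanced, and how it changes when routing nodes set their prices strategically.

\appendix
\section{Numeric examples}
We use the parameters of \cite{BSZ}: $\ell=10$, $\beta=0.01$, $r\approx0.0001096$ and $\tau=288000$. The change from quadratic to linear growth in Corollary~\ref{cor:power} then occurs around $n=2\beta\tau/r\approx5.3\cdot10^7$ users. The limit in Theorem~\ref{thm:exact} takes the following values; we do not claim an error bound at $\ell=10$.

\begin{center}
\begin{tabular}{||l|c|c|c|c||}
\hline
Number of users & $10^6$ & $10^7$ & $10^8$ & $10^9$\\
\hline
Fee with lightning / fee without & $0.06$ & $0.46$ & $0.88$ & $0.98$\\
\hline
\end{tabular}
\end{center}

With one size per pair, the price curves in \cite{BSZ} with and without lightning merge for large $n$. In that calculation a pair makes either all of its transfers or none. Once a pair may drop only the transfers that do not fit, Theorem~\ref{thm:fixed} bounds the ratio of the two fees by $2\sqrt{r/(\beta\ell)}<0.07$ for every $n>2\tau/\ell$.

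\end{document}
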